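# When Does Max-Det Matrix Completion Preserve Conditioning? A Recurrence Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum determinant matrix completion (MDMC) keeps the entries of a positive definite matrix on a sparse graph and fills in the others so as to maximize the determinant. Guarantees for MDMC and graphical lasso solvers depend on the condition number of the solution, which is not known in advance. This paper asks which graphs always turn a well-conditioned input into a well-conditioned solution, and answers the question for every family of bounded degree. Conditioning is preserved uniformly in the dimension $n$ if and only if every long reversible random walk on these graphs has a starting point that it revisits many times. The same criterion governs the restricted graphical lasso. For inputs of condition number $\kappa$, completion can amplify the spectral norm by a worst-case factor of $\Theta(\kappa)$ on graphs of linear growth, $e^{\Theta(\kappa)}$ on graphs of quadratic growth, and $\Theta(n)$ on three-dimensional grids once $\kappa$ exceeds a constant. No stationarity, sign condition or diagonal dominance is assumed.

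## 1 Introduction

Suppose that an $n\times n$ matrix $C\succ0$ is known only on its diagonal and on the edges of a graph $G$. Let $P_G$ be the projection that keeps these entries, and let $\mathbb S^n_G$ be its range. The *maximum determinant matrix completion* is

$$\hat Z_G(C)=\arg\max\{\log\det Z:\ Z\succ0,\ P_G(Z)=P_G(C)\}.$$

By [6, 11], it is the unique matrix $Z$ satisfying

$$Z\succ0,\qquad P_G(Z)=P_G(C),\qquad Z^{-1}\in\mathbb S^n_G.\tag{1}$$

Among all completions, this is the one that the log-det barrier places farthest from singularity. One might therefore expect it to be well-conditioned whenever some completion is. The identities $\operatorname{tr}Z=\operatorname{tr}C$ and $\operatorname{tr}CZ^{-1}=n$, however, give only $\operatorname{cond}Z\le n^2\operatorname{cond}C$. We determine when the dependence on $n$ can be removed.

### 1.1 Graphical lasso, MDMC, and conditioning

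The weighted graphical lasso estimator is

$$\hat X=\arg\min_{X\succ0}\ \operatorname{tr}CX-\log\det X+\sum_{i\ne j}\lambda_{ij}|X_{ij}|,\tag{2}$$

where $\lambda_{ij}=\lambda_{ji}\in[0,\infty]$ and $\infty\cdot0=0$. Infinite weights outside $G$ give the *restricted graphical lasso* (RGL) with prior pattern $G$. If the weights on $G$ also vanish, then $\hat X^{-1}=\hat Z_G(C)$.

Zhang, Fattahi and Sojoudi [22] give conditions under which RGL reduces to the MDMC of a soft-thresholded matrix, and solve the latter by a Newton-CG method. Their Theorem 6 bounds the condition number of the Newton matrix by

$$4\left(1+\phi_{\max}^2\,\lambda_{\max}(X_0)/\lambda_{\min}(\hat X)\right)^2,\tag{3}$$

where $X_0$ is the initial point and $\phi_{\max}$ is its suboptimality. The dimension does not appear in (3), but the unknown quantity $1/\lambda_{\min}(\hat X)=\|\hat Z_G(C)\|$ does. Whether this quantity hides a dependence on $n$ is the question that motivates this paper.

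### 1.2 Main results

Our first result, Theorem 3, characterizes the bounded-degree families on which MDMC and RGL have dimension-free condition numbers. The criterion concerns only random walks. For finite pieces of a vertex-transitive graph, it reduces to recurrence of the simple random walk. For chordal graphs, it reduces to subexponential growth.

Thus square grids preserve conditioning despite their large treewidth. Binary trees do not, although their completions have a closed form.

Our second result gives the sharp order of the loss (Theorems 7, 10 and 11).

| Patterns | Largest $\lVert\hat Z_G(C)\rVert/\lVert C\rVert$ with $\operatorname{cond}C\le\kappa$ |
|---|---|
| Balls of radius $r$ have $O(r)$ vertices | $\Theta(\kappa)$ |
| Balls of radius $r$ have $O(r^2)$ vertices | $e^{\Theta(\kappa)}$ |
| Three-dimensional grid, $\kappa\ge\kappa_0$ | $\Theta(n)$ |

The first two upper bounds extend to the unrestricted graphical lasso, with the growth assumption placed only on a thresholded graph. The last lower bound persists, on three-dimensional patterns of bounded range, for sparse positive definite sign-consistent inputs of the kind used in [22].

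### 1.3 Related Work

**Eigenvalue bounds for graphical lasso.** With a uniform penalty that includes the diagonal, the standard a priori bounds are $(\|C\|+n\lambda)^{-1}I\preceq\hat X\preceq(n/\lambda)I$; see [2] and [12, Lemma 1]. The dimension can be replaced by the size of the largest component of the thresholded graph [16]. Fattahi and Sojoudi [7] control the filled-in entries when the normalized off-diagonal data are small. Our bounds allow connected graphs and strong correlations.

**Stationary covariance extension.** The closest precedent concerns translation-invariant data on $\mathbb Z^p$. For $p\le2$, the maximum entropy spectrum is the reciprocal of a strictly positive trigonometric polynomial. For $p\ge3$, it can have a singular part [14, 15]; see also [18, Theorem 2.1 and Corollary 2.3]. The distinction between two and three dimensions is therefore classical for stationary data, and our basic three-dimensional example is the condensation of the spherical model [3]. Those arguments use Fourier analysis. We add bounds for arbitrary data, a necessary and sufficient condition on general graphs, and sharp rates.

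**Spin systems on graphs.** Relations between recurrence and magnetic order are studied in [4], following Mermin and Wagner [17]. Gaussian models with one variance constraint per vertex arise as limits of $O(N)$ ferromagnets [19]. In these models the couplings are given. In MDMC they are unknown, have arbitrary signs, and must themselves be bounded.

**Techniques.** We borrow exponential weights from Agmon [1], the localization identity for Schrödinger operators [5], Fiedler's inequality $X\circ X^{-1}\succeq I$ [8], and covariance tapering [9]. Our taper is of the kind used to deduce property A from subexponential growth [20]. The construction in Theorem 10 is inspired by the additive masking of private circuits [13].

### Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\circ$ for the entrywise product. A *correlation matrix* is positive semidefinite with unit diagonal. The edge set of $G$ is $E$, and sums over $E$ count each edge once. The graph distance is $\operatorname{dist}$, and it is infinite between different components.

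Throughout, $\mathcal G$ is a nonempty family of finite graphs with degrees at most $\Delta$, where $\Delta\ge1$. It has *subexponential growth* if

$$\nu(s)=\sup_{G\in\mathcal G}\ \max_o\ \sum_i e^{-s\operatorname{dist}(o,i)}$$

is finite for every $s>0$.

## 2 Stability and recurrence

We first name the two properties to be compared.

**Definition 1.** The family $\mathcal G$ is **stable** if for every $\kappa$ there is a $K$ such that $\operatorname{cond}\hat Z_G(C)\le K$ whenever $G\in\mathcal G$, $C\succ0$ and $\operatorname{cond}C\le\kappa$.

**Definition 2.** A **walk** on $G$ is a stochastic matrix $W$, indexed by a nonempty set $U$ of vertices, that moves only along edges or stays put, and satisfies $\pi_iW_{ij}=\pi_jW_{ji}$ for some $\pi>0$. For $T\ge1$, let

$$\operatorname{vis}_G(T)=\inf_W\ \max_{i\in U}\ \sum_{t\ge0}(1-1/T)^t\,(W^t)_{ii}.$$

The family $\mathcal G$ **forces recurrence** if $\inf_{G\in\mathcal G}\operatorname{vis}_G(T)\to\infty$ as $T\to\infty$.

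The sum is the expected number of visits to the starting point during a geometric lifetime of mean $T$. Recurrence is forced when no choice of conductances keeps this number bounded at all starting points at once.

**Theorem 3.** *The following are equivalent.*

* *(a) $\mathcal G$ is stable.*
* *(b) For each $\lambda\in(0,1)$, the RGL estimator with weight $\lambda$ on the edges has uniformly bounded condition number over all prior patterns $G\in\mathcal G$ and all correlation matrices $C$.*
* *(c) For each $M$ there is a $K$ such that $\|X^{-1}\|\le K$ whenever $G\in\mathcal G$ and*
$$X\in\mathbb S^n_G,\qquad X\succ0,\qquad X_{ii}\le M,\qquad (X^{-1})_{ii}\le1\quad\text{for all }i.\tag{4}$$
* *(d) $\mathcal G$ forces recurrence.*

*Proof.* See Appendix A. ∎

Statement (b) allows singular $C$, so it places no requirement on the number of samples. The proof rests on three observations.

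**1. A small eigenvalue produces a walk.** We enlarge the absolute value of the corresponding eigenvector until it changes by at most a factor of two across each edge. The resulting conductances define a walk with few returns, whatever the signs in $X$.

**2. The trace bound can be localized.** Testing the optimality conditions against slowly varying weights bounds each $\hat X_{ii}$ by a weighted count of the vertices near $i$.

**3. Tapering hides a large eigenvalue.** Under subexponential growth, every $X^{-1}$ arising from (4) agrees on $G$ with a well-conditioned matrix. A separate continuation argument shows that stability requires subexponential growth.

For two important classes, the criterion takes a familiar form.

**Corollary 4.** *Let $\mathbb G$ be an infinite, connected, locally finite, vertex-transitive graph. If its simple random walk is recurrent, then its finite subgraphs form a stable family. Otherwise, even its balls form an unstable family.*

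**Corollary 5.** *A bounded-degree family of chordal graphs is stable if and only if it has subexponential growth.*

*Proofs.* See Appendix A.3. ∎

**Remark 6.** Without transitivity, the simple random walk does not decide stability. Consider the tree in which vertices at depths $1,2,4,8,\dots$ have four children and all other vertices have one. It is transient, but its balls have $O(r^3)$ vertices, so its finite subtrees form a stable family.

## 3 Explicit bounds in one and two dimensions

Say that $G$ has *growth $(\alpha,p)$* if every ball of radius $r\ge1$ has at most $\alpha r^p$ vertices. Subgraphs of a fixed band have $p=1$. Patterns of bounded range on $\mathbb Z^2$, with boundedly many variables per site, have $p=2$.

Call a symmetric matrix $B$ *admissible* for (2) if $B_{ii}=C_{ii}$ for all $i$ and $|B_{ij}-C_{ij}|\le\lambda_{ij}$ for all $i\ne j$.

**Assumption 1.** There are $\gamma,\eta\in(0,1]$ such that:

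1. $C_{ii}\le1$ for all $i$, and some admissible $B$ satisfies $B\succeq\gamma I$;
2. $|C_{ij}|\le\lambda_{ij}-\eta$ whenever $i\neq j$ are nonadjacent in $G$.

The soft-thresholded matrix is always admissible. For RGL and MDMC on $G$, the second condition holds with $\eta=1$. In general it says that $G$ contains the graph obtained by thresholding slightly below $\lambda_{ij}$. The estimator may then have nonzero entries outside $G$.

**Theorem 7.** *Let $G$ have growth $(\alpha,p)$ with $p\in\{1,2\}$, and let Assumption 1 hold. There is a constant $c$, depending only on $\alpha$, such that*

$$\|\hat X\|\le\frac{c}{\gamma^{1+p/2}\eta},\qquad 
\|\hat X^{-1}\|\le\begin{cases}c/(\gamma\eta)&p=1,\\ \exp\big(c/(\gamma\eta)\big)&p=2.\end{cases}$$

*Proof.* See Appendix B. ∎

**Corollary 8.** *Let $C$ be a correlation matrix, and let all weights in (2) equal $\lambda\in(0,1)$. If the graph $\{ij:|C_{ij}|>\lambda/2\}$ has growth $(\alpha,2)$, then $\operatorname{cond}\hat X\le\exp(c/\lambda^2)$, where $c$ depends only on $\alpha$.*

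*Proof.* Apply Theorem 7 with $B=(1-\lambda)C+\lambda I$, $\gamma=\lambda$ and $\eta=\lambda/2$. ∎

**Corollary 9.** *On a stable family $\mathcal G$, the Newton matrix of [22] at the solution has condition number bounded in terms of $\mathcal G$ and $\operatorname{cond}C$, for every chordal embedding.*

*Proof.* That matrix is obtained from $\hat X^{-1}\otimes\hat X^{-1}$ by compressing to a subspace, inverting, and compressing again [22, Appendix B.1]. Its condition number is therefore at most $(\operatorname{cond}\hat X)^2$. ∎

## 4 Worst-case examples

### 4.1 Case Study 1: Linear and quadratic growth

Let $F_p(\kappa)$ be the supremum of $\|\hat Z_G(C)\|/\|C\|$ over all graphs of growth $(\alpha,p)$ and all $C\succ0$ with $\operatorname{cond}C\le\kappa$.

**Theorem 10.** *Fix $\alpha\ge63$. As $\kappa\to\infty$, we have $F_1(\kappa)=\Theta(\kappa)$ and $\log F_2(\kappa)=\Theta(\kappa)$.*

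*Proof.* See Appendix C.1. ∎

The examples split a massless Gaussian field into three noisy shares. The pattern couples the shares tightly enough for MDMC to reconstruct the field. Yet the entries on the pattern are also consistent with a covariance that has no long-range correlation.

### 4.2 Case Study 2: Three-dimensional grids

In [22], the matrix to be completed is itself sparse and positive definite. It is also *sign-consistent*: its nonzero off-diagonal entries have signs opposite to the corresponding entries of $\hat X$. These properties do not prevent ill-conditioning.

**Theorem 11.** *There are absolute positive constants $\kappa_0,c,b,r$ such that the following hold for every $m\ge2$, with $n=m^3$.*

1. *On the $m\times m\times m$ grid $G$, some $C\succ0$ with $\operatorname{cond}C\le\kappa_0$ satisfies $\|\hat Z_G(C)\|\ge cn\|C\|$.*
2. *There is a graph $G'$ with $b$ vertices per grid point, and with edges spanning grid distance at most $r$, on which the same conclusion holds for a sign-consistent $C'\succ0$ whose sparsity pattern is exactly $G'$.*

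*Proof.* See Appendix C.2. ∎

The order $n$ is the largest possible, because $\|\hat Z_G(C)\|\le\operatorname{tr}C$. In particular, the factor $1/\lambda_{\min}(\hat X)$ in (3) can grow linearly with the dimension for well-conditioned, bounded-degree inputs of unit norm. This is a statement about the solution and the bound (3). We do not claim a lower bound on the number of CG iterations.

## 5 Conclusions

On bounded-degree patterns, MDMC and RGL have dimension-free condition numbers exactly when the patterns force recurrence. The worst-case loss is polynomial in the input condition number under linear growth, exponential under quadratic growth, and unbounded on three-dimensional grids.

Two questions remain open. We have no characterization for unbounded degrees. Also, our exponential lower bound uses several variables per site, so the sharp rate on the nearest-neighbor square grid may be smaller.

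## A Stability and recurrence

### A.1 Preliminaries

Every symmetric matrix $N$ and vector $d$ satisfy

$$d^TNd=\sum_i(N\mathbf 1)_i\,d_i^2-\sum_{i<j}N_{ij}(d_i-d_j)^2.\tag{5}$$

Also, $\|N\|$ is at most the largest absolute row sum of $N$. For $X\succ0$, we have $|X_{ij}|\le\sqrt{X_{ii}X_{jj}}$ and

$$(X^{-1})_{ii}=\max_{f\ne0}\frac{f_i^2}{f^TXf}\ge\frac1{X_{ii}}.\tag{6}$$

Hence (4) implies $M\ge1$ and $X^{-1}\succeq\gamma_MI$, where $\gamma_M=1/((\Delta+1)M)$.

If some admissible $B$ is positive definite, then the objective in (2) dominates $\operatorname{tr}BX-\log\det X$ and has a unique minimizer. The optimality conditions say that $X\succ0$ is this minimizer exactly when $Z=X^{-1}$ is admissible and

$$X_{ij}Z_{ij}=X_{ij}C_{ij}+\lambda_{ij}|X_{ij}|\qquad(i\ne j).\tag{7}$$

Our first two lemmas concern the smallest eigenvalue.

**Lemma 12.** *Let $X\succ0$ satisfy $(X^{-1})_{ii}\le1$ for all $i$, and let $Xv=\mu v$. For every vector $d$ and index $k$,*

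$$v_k^2d_k^2\le\mu\sum_iv_i^2d_i^2+\sum_{i<j}|X_{ij}v_iv_j|(d_i-d_j)^2.$$

*Proof.* By (6), the left side is at most $(v\circ d)^TX(v\circ d)$. Apply (5) to $N_{ij}=v_iX_{ij}v_j$, whose row sums are $\mu v_i^2$. ∎

**Lemma 13.** *If $X$ satisfies (4), then $\operatorname{vis}_G(T)\le10\Delta M$ for some $T\ge\max\{1,\|X^{-1}\|\}$.*

*Proof.* Let $v$ be an eigenvector for $\mu=\lambda_{\min}(X)$. Define

$$w_i=\max_k2^{-\operatorname{dist}(i,k)}|v_k|,\qquad \mathcal E(d)=\sum_{ij\in E}w_iw_j(d_i-d_j)^2.$$

Then $w_i\ge|v_i|$, and $w_j\le2w_i$ for adjacent $i,j$. The set $U=\{i:w_i>0\}$ is a nonempty union of components.

Fix $i\in U$, let $k$ attain the maximum defining $w_i$, and let $i=i_0,\dots,i_m=k$ be a shortest path. Along this path $w_{i_l}\ge2^lw_i$, and also $w_i\le|v_k|$. By Cauchy–Schwarz,

$$w_i|d_i|\le|v_kd_k|+\sum_{l<m}2^{-l-1/2}\sqrt{w_{i_l}w_{i_{l+1}}}\;|d_{i_l}-d_{i_{l+1}}|\le|v_kd_k|+\sqrt{\mathcal E(d)}.$$

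Put $f=w\circ d$. Squaring and using Lemma 12 with $|X_{ij}|\le M$ gives

$$f_i^2\le2\mu\|f\|^2+2(M+1)\,\mathcal E(d).\tag{8}$$

Define a walk on $U$ by $W_{ij}=w_j/(2\Delta w_i)$ on edges, with the remaining probability on the diagonal. It is reversible for $\pi_i=w_i^2$. The matrix $Q=\operatorname{diag}(w)\,W\operatorname{diag}(w)^{-1}$ is symmetric and satisfies $Qw=w$. By (5), $f^T(I-Q)f=\mathcal E(d)/(2\Delta)$.

Set $a=2\mu+4\Delta(M+1)$ and $T=a/(2\mu)\ge\max\{1,1/\mu\}$. Then (8) reads

$$f_i^2\le a\,f^T\big(I-(1-1/T)Q\big)f\qquad\text{for all }f\in\mathbb R^U.$$

By (6), the diagonal entries of $(I-(1-1/T)Q)^{-1}$ are at most $a$. These entries are the sums in Definition 2. Finally, $\mu\le M$ gives $a\le10\Delta M$. ∎

The next lemma controls the largest eigenvalue. Put $\delta=\sqrt{\gamma/(2\Delta)}$, and call a vector $u\ge0$ *slow* if $u_i\le e^\delta u_j$ for all adjacent $i,j$.

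**Lemma 14.** *Under Assumption 1, the solution $X=\hat X$ satisfies, for every vector $d$ and every slow $u$,*

$$\sum_{i<j}|X_{ij}|(d_i-d_j)^2\le\frac2\eta\sum_{ij\in E}|X_{ij}|(d_i-d_j)^2,\tag{9}$$

$$\frac2\Delta\sum_{ij\in E}|X_{ij}|u_iu_j\le\sum_iX_{ii}u_i^2\le\frac2\gamma\|u\|^2.\tag{10}$$

*Consequently $X_{ii}\le2\nu(2\delta)/\gamma$ for all $i$, and $\|X\|\le6\Delta\,\nu(2\delta)/(\gamma\eta)$.*

*Proof.* Let $Z=X^{-1}$ and $N=X\circ Z$, so that $N\mathbf1=\mathbf1$. On edges, $N_{ij}\ge-|X_{ij}|$ because $|Z_{ij}|\le1$. On non-edges, (7) gives $N_{ij}\ge\eta|X_{ij}|$. Thus (5) yields

$$d^TNd\le\|d\|^2+\sum_{ij\in E}|X_{ij}|(d_i-d_j)^2-\eta\sum_{i<j,\ ij\notin E}|X_{ij}|(d_i-d_j)^2.\tag{11}$$

With $D=\operatorname{diag}(d)$, we also have Fiedler's inequality

$$d^TNd=\|X^{1/2}DX^{-1/2}\|_F^2\ge\operatorname{tr}D^2=\|d\|^2.$$

Together with $\eta\le1$, these two inequalities prove (9).

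The first inequality in (10) follows from $2|X_{ij}|u_iu_j\le X_{ii}u_i^2+X_{jj}u_j^2$. For the second, (7) and the admissibility of $B$ give $X_{ij}B_{ij}\le N_{ij}$ for all $i,j$. Taking $D=\operatorname{diag}(u)$, we obtain

$$\gamma\sum_iX_{ii}u_i^2\le\operatorname{tr}(DXDB)\le u^TNu.$$

On each edge, $(u_i-u_j)^2\le2(\cosh\delta-1)u_iu_j\le2\delta^2u_iu_j$. So (11) and the first inequality in (10) give

$$u^TNu\le\|u\|^2+\delta^2\Delta\sum_iX_{ii}u_i^2.$$

Since $\delta^2\Delta=\gamma/2$, this proves (10).

The slow vector $u_i=e^{-\delta\operatorname{dist}(o,i)}$ now gives $X_{oo}\le M:=2\nu(2\delta)/\gamma$. Applying (9) to coordinate vectors bounds each absolute row sum of $X$ by $M+2\Delta M/\eta\le3\Delta M/\eta$. ∎

To use these bounds, we need $\nu$ to be finite.

**Lemma 15.** *Each of (a) and (c) implies subexponential growth.*

*Proof.* Fix $\sigma\in(0,1)$. Given $G\in\mathcal G$ and a vertex $o$, let $F$ be a breadth-first spanning tree of the component of $o$, with all other vertices isolated. For $0\le\rho\le\sigma$, define $(Z_\rho)_{ij}=\rho^{\operatorname{dist}_F(i,j)}$, with $Z_0=I$. Direct multiplication shows that

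$$(1-\rho^2)Z_\rho^{-1}=I-\rho A_F+\rho^2(D_F-I),$$

where $A_F$ and $D_F$ are the adjacency and degree matrices of $F$. Hence $Z_\rho^{-1}\in\mathbb S_G^n$, and $Z_\rho\succ0$ by continuity from $\rho=0$. Row sums give $Z_\rho\succeq aI$, where $a=(1-\sigma^2)/(2\Delta)$.

Since $\sum_i\sigma^{2\operatorname{dist}(o,i)}=\|Z_\sigma e_o\|^2$, it suffices to bound $\|Z_\sigma\|$ uniformly in $G$ and $o$. Under (c), this follows by taking $M=1/a$.

Under (a), we proceed in small steps. Suppose that $\|Z_\rho\|\le K$ for all $G$ and $o$, and let

$$\rho\le\rho'\le\min\{\sigma,\ \rho+a(1-\sigma)/(2\Delta)\}.$$

The entries of $Z_\rho$ are $(1-\sigma)^{-1}$-Lipschitz in $\rho$, and its diagonal is constant. Therefore

$$C=Z_\rho+P_G(Z_{\rho'}-Z_\rho)$$

has its spectrum in $[a/2,K+a/2]$. By (1), $\hat Z_G(C)=Z_{\rho'}$. Stability bounds $\operatorname{cond}Z_{\rho'}$ uniformly, and hence also $\|Z_{\rho'}\|$, because the diagonal is one. Finitely many such steps lead from $0$ to $\sigma$. ∎

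**Lemma 16.** *Suppose that $\mathcal G$ has subexponential growth. Let $\gamma\in(0,1]$ and $\epsilon=\gamma/(2\Delta)$. Each $G\in\mathcal G$ admits a symmetric matrix $\Psi$, with entries in $[0,1]$ and equal to one on the diagonal and the edges, such that*

$$\Psi_{ij}\le2\nu(\epsilon/2)\,e^{-\epsilon\operatorname{dist}(i,j)/2}.\tag{12}$$

*Moreover, every $Z\succeq\gamma I$ with all $Z_{ii}\le1$ satisfies*

$$(\gamma/2)I\preceq\Psi\circ Z\preceq2\nu(\epsilon/2)^2I.$$

*Proof.* Let $f_i(k)=e^{-\epsilon\operatorname{dist}(i,k)}$, and let $\Phi$ be the Gram matrix of the unit vectors $f_i/\|f_i\|$. Since $\|f_i\|\ge1$, the triangle inequality gives $\Phi_{ij}\le\nu(\epsilon/2)e^{-\epsilon\operatorname{dist}(i,j)/2}$. For adjacent $i,j$, we have $f_i^Tf_j\ge e^{-\epsilon}\max\{\|f_i\|^2,\|f_j\|^2\}$, so $\Phi_{ij}\ge e^{-\epsilon}\ge1/2$.

Obtain $\Psi$ from $\Phi$ by raising the edge entries to one. Then (12) holds, and row sums give the upper bound on $\Psi\circ Z$. The Schur product theorem gives $\Phi\circ Z\succeq\gamma I$. The lower bound follows because $\|(\Psi-\Phi)\circ Z\|\le\Delta\epsilon=\gamma/2$. ∎

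### A.2 Proof of Theorem 3

**(d) ⇒ (c).** Choose $T_0$ with $\inf_G\operatorname{vis}_G(T_0)>10\Delta M$. Each $\operatorname{vis}_G$ is nondecreasing, so Lemma 13 gives $\|X^{-1}\|<T_0$.

**(c) ⇒ (d).** If (d) fails, there is an $a>1$ such that, for every $T$, some walk $W$ on some $G\in\mathcal G$ has all its sums in Definition 2 at most $a$. Let $Q=\operatorname{diag}(\pi)^{1/2}W\operatorname{diag}(\pi)^{-1/2}$. Define $X$ as $a(I-(1-1/T)Q)$ on $U$ and as the identity on the other vertices. Then (4) holds with $M=a$. Since $Q$ has eigenvalue one, $\|X^{-1}\|\ge T/a$. Thus (c) fails.

**(c) ⇒ (a), (b).** Consider an RGL instance on $G\in\mathcal G$ satisfying Assumption 1 with $\eta=1$. Lemmas 14 and 15 bound $\|\hat X\|$ in terms of $\mathcal G$ and $\gamma$. Since $\hat X\in\mathbb S_G^n$ and $(\hat X^{-1})_{ii}=C_{ii}\le1$, statement (c) then bounds $\|\hat X^{-1}\|$.

For (a), scale to $\|C\|=1$, use zero weights on $G$, and take $B=C$ and $\gamma=1/\kappa$. For (b), take $B=(1-\lambda)C+\lambda I$ and $\gamma=\lambda$.

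**(a) ⇒ (c).** Let $X$ satisfy (4), and put $Z=X^{-1}\succeq\gamma_MI$. By Lemmas 15 and 16, $C=\Psi\circ Z$ has condition number bounded in terms of $\mathcal G$ and $M$. By (1), $\hat Z_G(C)=Z$. Stability bounds $\operatorname{cond}Z$, which is at least $\|Z\|$ because $Z_{ii}\le1$.

**(b) ⇒ (c).** Let $X$ satisfy (4), and put $Z=X^{-1}$. Rescaling $Z$ to unit diagonal preserves (4) and does not decrease $\|Z\|$, so assume $Z_{ii}=1$. Let $\lambda=\gamma_M/\Delta$, and define $C_{ii}=1$ and $C_{ij}=Z_{ij}-\lambda\operatorname{sign}X_{ij}$ for $i\ne j$.

Then $\|C-Z\|\le\gamma_M$, so $C$ is a correlation matrix. By (7), its RGL estimator is $X$. Thus (b) bounds $\operatorname{cond}Z\ge\|Z\|$. ∎

### A.3 Proofs of the corollaries

*Proof of Corollary 4.* We use the Dirichlet criterion [21, Section 2]. It states that $\mathbb G$ is recurrent exactly when, for a fixed vertex $o$, finitely supported functions $d$ with $d_o=1$ can have arbitrarily small energy $\sum_{ij\in E(\mathbb G)}(d_i-d_j)^2$.

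In the recurrent case, fix such a $d$ with energy at most $1/(2M)$. Let $X$ satisfy (4) on a finite subgraph. Normalize an eigenvector $v$ for $\mu=\lambda_{\min}(X)$ so that $|v_k|=\|v\|_\infty=1$ for some $k$. Move $d$ by an automorphism so that $d_k=1$. Lemma 12 gives $1\le\mu\|d\|^2+1/2$, which proves (c).

In the transient case, let $g<\infty$ be the expected number of visits of the simple random walk to its starting point. Let $\Delta$ be the degree of $\mathbb G$. For a ball of radius $r$, let $A_r$ be its adjacency matrix and $n_r$ its size. Killing the walk outside the ball can only reduce visits, so $X=g(I-A_r/\Delta)$ satisfies (4) with $M=g$. Testing on $\mathbf 1$ gives

$$\lambda_{\min}(X)\le g\,(n_r-n_{r-1})/n_r.$$

If (c) held for the balls, $n_r$ would therefore grow exponentially, contradicting Lemma 15. ∎

*Proof of Corollary 5.* Necessity is Lemma 15. For sufficiency we verify (c). Let $X$ satisfy (4), put $Z=X^{-1}$, and let $i,j$ be at finite distance $k\ge1$.

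Set $S_0=\{i\}$ and $S_k=\{j\}$. For $0<l<k$, delete the ball of radius $l$ about $i$, let $K_l$ be the remaining component containing $j$, and let $S_l$ be the set of deleted vertices adjacent to $K_l$. The set $S_l$ lies at distance exactly $l$ from $i$, and it separates $i$ from $S_{l+1}\subseteq K_l$.

Each $S_l$ is a clique. Otherwise, two nonadjacent vertices of $S_l$ could be joined by a shortest path through $K_l$ and by a shortest path through the ball of radius $l-1$. These paths would form a chordless cycle of length at least four. Hence $\|Z_{S_l,S_l}\|\le|S_l|\le\Delta+1$.

Separation implies conditional independence for a Gaussian vector with precision matrix $X$ [10]. Thus $Z_{i,S_{l+1}}=Z_{i,S_l}Z_{S_l,S_l}^{-1}Z_{S_l,S_{l+1}}$, and

$$Z_{ij}=\sqrt{Z_{ii}Z_{jj}}\;N_0\cdots N_{k-1},\qquad N_l=Z_{S_l,S_l}^{-1/2}\,Z_{S_l,S_{l+1}}\,Z_{S_{l+1},S_{l+1}}^{-1/2}.$$

Put $s=\gamma_M/(\Delta+1)$. From $Z\succeq\gamma_MI$ we get

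$$\begin{pmatrix}I&N_l\\N_l^T&I\end{pmatrix}\succeq sI,$$

so $\|N_l\|\le1-s$ and $|Z_{ij}|\le e^{-sk}$. Entries between different components vanish. Therefore $\|Z\|\le\nu(s)$. ∎

## B Proof of Theorem 7

Take $\mathcal G=\{G\}$ and $\Delta=\alpha$. Implied constants depend only on $\alpha$. Summing over balls gives $\nu(s)=O(s^{-p})$ for $0<s\le2$, so the bound on $\|\hat X\|$ follows from Lemma 14.

Let $v$ be an eigenvector for $\mu=\lambda_{\min}(\hat X)$, normalized so that $|v_o|=\|v\|_\infty=1$ at some vertex $o$. Write $|i|=\operatorname{dist}(o,i)$. Suppose that $d_o=1$, that $u$ is slow, and that $(d_i-d_j)^2\le u_iu_j$ on every edge. Lemma 12, (9) and (10) then give

$$1\le\mu\|d\|^2+\frac{2\Delta}{\gamma\eta}\|u\|^2.\tag{13}$$

It remains to choose $d$ and $u$. Both will vanish outside the component of $o$.

**Linear growth.** For $0<s\le\delta$, take $d_i=e^{-s|i|}$ and $u=\sqrt2\,s\,d$. These meet the requirements, with $\|d\|^2=O(1/s)$ and $\|u\|^2=O(s)$. Choose $s$ to be a sufficiently small constant multiple of $\gamma\eta$. Then $s\le\delta$, and the last term of (13) is at most $1/2$. Hence $1/\mu\le2\|d\|^2=O(1/(\gamma\eta))$.

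**Quadratic growth.** For $R\ge e$, put

$$t_i=1+\frac{\delta|i|}2,\qquad d_i=\max\Big\{0,\,1-\frac{\log t_i}{\log R}\Big\},\qquad u_i=\frac{\delta}{2t_i\log R}\min\Big\{1,\frac{2R}{t_i}\Big\}.$$

On an edge,

$$|\log t_i-\log t_j|\le\frac{|t_i-t_j|}{\sqrt{t_it_j}}\le\frac{\delta}{2\sqrt{t_it_j}}\le\frac\delta2.$$

Since $\log u_i$ is a $2$-Lipschitz function of $\log t_i$, the vector $u$ is slow. If $d_i\ne d_j$ on an edge, then $t_i,t_j\le2R$, and the same display gives $(d_i-d_j)^2\le u_iu_j$.

For $\tau\ge1$, at most $4\alpha\tau^2/\delta^2$ vertices have $t_i\le\tau$. This gives $\|d\|^2\le4\alpha R^2/\delta^2$. Summing over the ranges $2^k\le t_i<2^{k+1}$ also gives

$$\|u\|^2\le\frac{4\alpha}{\log^2R}\sum_{k\ge0}\min\{1,\,4R^2/4^k\}=O(1/\log R).$$

Choose $\log R$ to be a sufficiently large constant multiple of $1/(\gamma\eta)$. Then (13) yields $1/\mu\le8\alpha R^2/\delta^2\le\exp(c/(\gamma\eta))$. ∎

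## C Lower bounds

### C.1 Proof of Theorem 10

For the upper bounds, scale to $\|C\|=1$ and apply Theorem 7 with $B=C$, $\gamma=1/\kappa$ and $\eta=1$. We now prove the lower bounds, with absolute implied constants.

**The massless field.** Take the torus $(\mathbb Z/m\mathbb Z)^p$ with $m\ge3$, and orient each edge $e=ij$ in the positive coordinate direction. Let $\sigma_e=-1$ if $e$ wraps from coordinate $m-1$ to $0$, and let $\sigma_e=1$ otherwise. Define

$$(\nabla x)_e=x_i-\sigma_ex_j,\qquad L=\nabla^T\nabla=2pI-A_\sigma,$$

where $A_\sigma$ is the signed adjacency matrix.

The eigenvectors of $L$ are Fourier modes whose frequencies $\theta_1,\dots,\theta_p$ are odd multiples of $\pi/m$. The eigenvalues are $\sum_k(2-2\cos\theta_k)$. Hence $\Gamma=L^{-1}$ has norm at least $m^2/(p\pi^2)$. Its diagonal is a constant $g$, the average of the reciprocal eigenvalues. This average is $\Theta(m)$ for $p=1$ and $\Theta(\log m)$ for $p=2$.

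The Fourier formula also shows that $\sigma_e\Gamma_{ij}$ has the same value $h$ on every edge. The identity $(L\Gamma)_{ii}=1$ gives $h=g-1/(2p)$. Put $H=h(I+A_\sigma)$ and $\tau=1+\|H\|=O(g)$. The $2\times2$ blocks on the endpoints of an edge $e$ then satisfy

$$\Gamma_e=\tfrac1{2p}I+H_e,\qquad (1,-\sigma_e)\,H_e=0.\tag{14}$$

**The pattern.** Introduce variables $x_i,y_i,w_i$ at each site and $q_e,s_e$ on each edge. Let $X$ be the matrix of the quadratic form

$$3\|\nabla x-q-s\|^2+3\|q-\nabla y\|^2+3\|s-\nabla w\|^2+(\|y\|^2+\|w\|^2)/\tau.$$

Then $X\in\mathbb S^n_G$, where $G$ is the union, over all $e=ij$, of the cliques

$$\{x_i,x_j,q_e,s_e\},\qquad\{y_i,y_j,q_e\},\qquad\{w_i,w_j,s_e\}.$$

Assign $q_e$ and $s_e$ to the tail of $e$. A ball of radius $r\ge1$ in $G$ then has at most $(3+2p)(2r+1)^p\le63r^p$ vertices.

Now substitute

$$x=\ell+y+w,\qquad q=\nabla(y+\ell/3)+\xi,\qquad s=\nabla(w+\ell/3)+\zeta.\tag{15}$$

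This change of variables and its inverse have norm $O(1)$. The quadratic form becomes

$$\ell^TL\ell+(\|y\|^2+\|w\|^2)/\tau+3\big(\|\xi+\zeta\|^2+\|\xi\|^2+\|\zeta\|^2\big).$$

Thus $X\succ0$. Under the centered Gaussian law with covariance $Z=X^{-1}$, the vectors $\ell$, $y$, $w$ and $(\xi,\zeta)$ are independent. Their covariances are $\Gamma$, $\tau I$, $\tau I$, and a matrix with eigenvalues $1/9$ and $1/3$. In particular,

$$\|Z\|\ge\|\operatorname{Cov}(x)\|\ge\|\Gamma\|.$$

**A well-conditioned matrix with the same entries on $G$.** Make two changes to this law: set $\operatorname{Cov}(\ell)=I/(2p)$ and $\operatorname{Cov}(y,w)=H/2$. The covariance of $(\ell,y,w,\xi,\zeta)$ now has spectrum in $[1/9,2\tau]$. Let $C$ be the resulting covariance of $(x,y,w,q,s)$ under (15). Then $\|C\|=O(g)$ and $\operatorname{cond}C=O(g)$.

We check that $C$ and $Z$ agree on the three cliques of an edge $e=ij$. Both changes act on the sites $i,j$ by multiples of $H_e$.

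* By the second identity in (14), every covariance within these cliques that involves $q_e$ or $s_e$ is unchanged.
* The covariances of $(y_i,y_j)$ and of $(w_i,w_j)$ remain $\tau I$.
* The covariance of $(x_i,x_j)$ was $\Gamma_e+2\tau I$ and is now $I/(2p)+2\tau I+H_e$. These are equal by (14).

By (1), $\hat Z_G(C)=Z$, so $\|\hat Z_G(C)\|/\|C\|=\Omega(m^2/g)$. For a sufficiently small constant $c>0$, take $m=\lfloor c\kappa\rfloor$ when $p=1$ and $m=\lfloor e^{c\kappa}\rfloor$ when $p=2$. For large $\kappa$ we then have $\operatorname{cond}C\le\kappa$, and both lower bounds follow. ∎

### C.2 Proof of Theorem 11

**Part 1.** Let $L$ be the graph Laplacian of the grid. Its eigenvalues are

$$\sum_{a=1}^3\big(2-2\cos(\pi k_a/m)\big)\in\big[\,4\|k\|^2/m^2,\ 12\,\big],\qquad k\in\{0,\dots,m-1\}^3.$$

The corresponding normalized cosine eigenvectors have squared entries at most $8/n$. Therefore

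$$\big((L+I/n)^{-1}\big)_{ii}\le8+\frac2m\sum_{k\ne0}\|k\|^{-2}\le g$$

for an absolute constant $g$. Put $X=g(L+I/n)$, $Z=X^{-1}$ and $\gamma=1/(13g)$. Then $Z_{ii}\le1$, $Z\succeq\gamma I$ and $\|Z\|=n/g$.

Grids have subexponential growth. By Lemma 16, the spectrum of $C=\Psi\circ Z$ lies between two absolute positive constants. By (1), $\hat Z_G(C)=Z$.

**Part 2.** We realize the taper by keeping only a fraction of the entries between blocks of variables. For an integer $b\ge2$, let $\tilde\Psi_{ij}=\lfloor b^2\Psi_{ij}\rfloor/b^2$. Then

$$0\le\Psi_{ij}-\tilde\Psi_{ij}\le\min\{\Psi_{ij},b^{-2}\}\le\sqrt{\Psi_{ij}}/b.$$

By (12), the row sums of $(\sqrt{\Psi_{ij}})$ are bounded by an absolute constant. We may therefore fix $b$, independently of $m$, so that $\tilde\Psi\circ Z\succeq(\gamma/4)I$. Again by (12), $\tilde\Psi_{ij}$ vanishes beyond a fixed distance $r$.

To form $G'$, replace each grid point by a clique of size $b$. Between distinct blocks $i$ and $j$, include any $b^2\tilde\Psi_{ij}$ of the $b^2$ possible edges. Let $J$ be the $b\times b$ matrix with all entries $1/b$. For $\tau>1$, define

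$$Z'=Z\otimes J+\tau I\otimes(I-J),\qquad X'=(Z')^{-1}=X\otimes J+\tau^{-1}I\otimes(I-J).$$

Since $\tilde\Psi=1$ on grid edges, $X'$ is supported on $G'$. Hence $Z'$ is the max-det completion of

$$C'=P_{G'}(Z')=N+\tau I\otimes(I-J),\qquad N=P_{G'}(Z\otimes J).$$

The degrees of $G'$ are bounded, so $\|N\|\le\beta$ for an absolute constant $\beta$. The compression of $N$ to the range of $I\otimes J$ is $\tilde\Psi\circ Z$. Decompose $f=f_1+f_2$ along this range and its orthogonal complement. With $\tau=2+\beta+8\beta^2/\gamma$, we get

$$f^TC'f\ge\frac\gamma4\|f_1\|^2-2\beta\|f_1\|\|f_2\|+(\tau-\beta)\|f_2\|^2\ge\frac\gamma8\|f\|^2.$$

Thus $(\gamma/8)I\preceq C'\preceq(\beta+\tau)I$, while $\|Z'\|\ge n/g$.

It remains to check the signs. Within block $i$, the off-diagonal entries of $C'$ are $(Z_{ii}-\tau)/b<0$, and those of $X'$ are $(X_{ii}-1/\tau)/b>0$. All entries of $Z$ are positive, because $X$ is an irreducible nonsingular M-matrix. So on edges between blocks, $C'$ is positive and $X'$ is nonpositive.

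Replace each zero of $X'$ on an edge of $G'$ by $-\epsilon$, and redefine $Z'=(X')^{-1}$ and $C'=P_{G'}(Z')$. For sufficiently small $\epsilon>0$, positive definiteness and all strict signs persist, and the spectral bounds change by at most a factor of two. The resulting $C'$ is sign-consistent and has pattern exactly $G'$. ∎
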